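# The critical slope of boundary concentrated finite elements for optimal boundary control problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Error estimates for the boundary concentrated finite element method require the polynomial degree to grow towards the interior with a "sufficiently large" slope. We determine how large, for Neumann boundary control with boundary observation in two dimensions. We assume that the logarithm of the scalar diffusion coefficient, the reaction coefficient and the source are entire, and that refinement changes the mesh only near the boundary. Let the domain be a convex polygon controlled on its whole boundary, and let $N$ be the number of unknowns. Then the combined boundary error of control and state is $\mathcal O(N^{-1+\varepsilon})$, for all data and all $\varepsilon>0$, if and only if the degree grows per dyadic layer by at least
$$\sigma_*=\frac{1}{2\log_2\coth(r/2)}.$$
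Here $r$ is the supremum of the hyperbolic radii of the interior elements. For a slope $\sigma\le\sigma_*$, the worst-case order is exactly $\sigma/\sigma_*$. On a standard mesh of the square, $\sigma_*=0.263\ldots$, and for zero source a single switching point of the control in generic position produces the worst case.

**Keywords:** optimal boundary control, boundary concentrated finite element method, linear degree vector, sharp convergence orders

## 1 Introduction

We study the discretization of a Neumann boundary control problem with boundary observation: minimize
$$J(y,u)=\frac12\|y-y_d\|_{L_2(\Gamma_2)}^2+\frac\alpha2\|u\|_{L_2(\Gamma_2)}^2\tag{1.1}$$
subject to
$$-\nabla\cdot(D\nabla y)+cy=f\quad\text{in }\Omega\subset\mathbb R^2,\tag{1.2}$$
$$y=0\ \text{ on }\Gamma_1,\qquad D\,\partial_ny=u\ \text{ and }\ u_a\le u\le u_b\ \text{ on }\Gamma_2.\tag{1.3}$$

The boundary concentrated finite element method (BC-FEM) of Khoromskij and Melenk [12] uses elements of size $h$ at the boundary. Towards the interior, the element size doubles from layer to layer, and the degree increases by a fixed average amount $\sigma$, the slope. The number of unknowns is $N\sim h^{-1}$. Beuchler, Pechstein and Wachsmuth [3] combined this method with the variational discretization of Hinze [10]. For $H^{1+\delta}$-regular problems with $\delta<1$, they proved
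$$e_h:=\sqrt\alpha\,\|u^*-u_h^*\|_{L_2(\Gamma_2)}+\|y^*-y_h^*\|_{L_2(\Gamma_2)}=\mathcal O(N^{-\delta}).\tag{1.4}$$
Distributed observation is treated in [2], and interior error estimates are given in [7]. For $hp$-meshes refined towards the switching points of the control, see [15].

The estimate (1.4) and the approximation result of [12] behind it require a sufficiently large slope. The threshold depends on an unspecified rate of exponential convergence on the interior elements. The computations in [3] use slope one, and the theory does not say whether this is enough. We therefore ask: *what is the smallest admissible slope, and what happens below it?* We know of no earlier sharp threshold.

We attach to the mesh an explicit number $\rho_*>1$ and put $\kappa=\sigma\log_2\rho_*$. For convex $\Omega$, we have $\rho_*=\coth(r/2)$, where $r$ measures the elements in the hyperbolic metrics of the half-planes that define $\Omega$. We assume that $\log D$, $c$ and $f$ are entire, that $\Gamma_1$ and $\Gamma_2$ meet at angles at most $\pi$, and that refinement leaves the interior elements unchanged. Theorem 4.5 then shows the following.

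- For all data, $e_h$ has order at least $\min\{2\kappa,1\}$.
- If $f=0$ and $y^*$ is singular on a critical subset of the boundary (Definition 4.3), the order is at most $2\kappa$.

For the mesh in Section 5, $\rho_*=2+\sqrt3$, and almost every boundary point is critical by itself. Raising the degree once in every third layer gives order at least one. Raising it once in every fourth layer does not. For $\kappa>1/2$ we obtain bounds on the order of $e_h$, but not its exact value.

The main tool is a formula for the rate of polynomial approximation of solutions of (1.2) on a triangle. We derive it from theorems of Siciak [13], Baran [1], Vekua [14], and Bony and Schapira [4]. Extremal functions have been used to compute multivariate approximation rates before, see [5]. Closest in the finite element literature are the characterization of analyticity on triangles in [8] and the explicit bounds for harmonic polynomials in [11].

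Section 2 states the assumptions and shows how control constraints create singularities. Section 3 treats a single triangle, and Section 4 contains the error estimates. Section 5 evaluates the threshold for the square. Section 6 lists what remains open.

Throughout, $\|\cdot\|$ is the norm of $L_2(\Gamma_2)$, $\mathcal P_n$ denotes the polynomials of total degree at most $n$, and $h_K=\operatorname{diam}K$. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $h$, the element and its degree.

## 2 Model Problem and Optimality Conditions

### 2.1 Model problem

Let $\Omega$ be a bounded Lipschitz polygon, where vertices with angle $\pi$ are allowed. Its boundary $\Gamma$ is split into two unions of sides, $\Gamma_1$ and $\Gamma_2\neq\emptyset$.

**Assumption 2.1.** *The real functions $\log D$, $c$ and $f$ are restrictions of entire functions on $\mathbb C^2$, and $c\ge0$ in $\Omega$. If $\Gamma_1=\emptyset$, then $c\not\equiv0$. Wherever $\Gamma_1$ meets $\Gamma_2$, the interior angle is at most $\pi$.*

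This covers constant $D$ with polynomial $c$ and $f$. Remark 4.8 shows that analyticity on $\overline\Omega$ alone would not suffice.

**Assumption 2.2.** *We have $\alpha>0$ and $y_d,u_a,u_b\in L_2(\Gamma_2)$ with $u_a\le u_b$.*

Both assumptions are in force from now on. The form $a(y,v)=\int_\Omega(D\nabla y\cdot\nabla v+cyv)\,dx$ is symmetric and coercive on $V=\{v\in H^1(\Omega):v|_{\Gamma_1}=0\}$. All corner singularity exponents are at least $1/2$. Hence, by the regularity theory on polygons [6, 9], the state belonging to $u\in L_2(\Gamma_2)$ satisfies
$$\|y\|_{H^{1+s}(\Omega)}\le C_s\big(\|u\|+\|f\|_{L_2(\Omega)}\big),\qquad 0<s<\tfrac12.\tag{2.1}$$

### 2.2 Optimality conditions and singular points

Problem (1.1)–(1.3) has a unique solution $(y^*,u^*)$. It is characterized by the existence of an adjoint state $p^*\in V$ with
$$a(v,p^*)=\langle y^*-y_d,v\rangle_{L_2(\Gamma_2)}\quad\forall v\in V,\qquad u^*=\max\{u_a,\min\{u_b,-p^*/\alpha\}\},\tag{2.2}$$
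see [3, Section 2.2].

**Definition 2.3.** *A point $\zeta\in\Gamma$ is regular if, for some disc $B$ centered at $\zeta$, the function $y^*|_{\Omega\cap B}$ has a real analytic extension to $B$. The remaining points of $\Gamma$ form the closed set $\Sigma$ of singular points.*

Let $\zeta$ lie inside a side of $\Gamma_2$, and let one of the bounds be analytic near $\zeta$. We call $\zeta$ a *switching point* if $u^*$ equals this bound on a one-sided neighborhood of $\zeta$, but on no two-sided neighborhood.

**Lemma 2.4.** *(a) Every switching point belongs to $\Sigma$.*

*(b) For $f=0$, there are a target $y_d$ and constant bounds $u_a<u_b$ such that $\Sigma\supset\overline{\Gamma_2}$. If $\Omega$ is convex and $\Gamma_2=\Gamma$, one can also arrange $y^*,p^*\in H^2(\Omega)$.*

*Proof.* Near a regular point inside a side of $\Gamma_2$, the control $u^*=D\partial_ny^*$ is analytic. The identity theorem gives (a).

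For (b), choose $\psi\in C^\infty(\mathbb R^2)$ that vanishes on $\Gamma_1$ and is analytic on no arc of $\Gamma_2$. Choose constants with $u_a<\psi<u_b$ on $\Gamma_2$. Put $u^*=\psi|_{\Gamma_2}$, and let $y^*$ be its state. Let $p^*$ solve the homogeneous equation (1.2) with Dirichlet data $-\alpha\psi$ on $\Gamma$.

By [9], $p^*\in H^{3/2+\varepsilon}(\Omega)$ for some $\varepsilon>0$. Thus $y_d:=y^*-D\partial_np^*$ lies in $L_2(\Gamma_2)$, and (2.2) holds. Since $u^*$ is nowhere analytic, $\Sigma\supset\overline{\Gamma_2}$. The last claim is the $H^2$-regularity of the Dirichlet and Neumann problems on convex polygons. □

## 3 Polynomial approximation on a triangle

### 3.1 A convex function attached to the triangle

We identify $\mathbb R^2$ with $\mathbb C$. For a closed triangle $K$ with vertices $a_1,a_2,a_3$ and for $\zeta\in\mathbb C$, define
$$t_K(\zeta)=\min\Big\{\sum_{j=1}^3|\lambda_j|\ :\ \lambda\in\mathbb C^3,\ \sum_j\lambda_j=1,\ \sum_j\lambda_ja_j=\zeta\Big\}.\tag{3.1}$$
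For $t>1$, put
$$G_t(K)=\{\zeta\in\mathbb C:t_K(\zeta)<t\},\qquad\rho(t)=t+\sqrt{t^2-1}.$$
An open half-plane $H\supset K$ carries the hyperbolic metric $|dz|/\operatorname{dist}(z,\partial H)$. Let $r_H(K)$ be the smallest radius of a closed hyperbolic disc containing $K$.

**Lemma 3.1.**

*(a) We have $t_K(\zeta)=\sup|\zeta-m|/R$, taken over all Euclidean discs $\overline B(m,R)\supset K$.*

*(b) The function $t_K$ is convex, equals one on $K$, is Lipschitz with constant $2/h_K$, and satisfies*
$$t_K(\zeta)^2\ge1+\operatorname{dist}(\zeta,K)^2/h_K^2 .$$

*(c) For every open half-plane $H\supset K$, we have $\min_{\partial H}t_K=\coth r_H(K)$.*

*Proof.* (a) Equip the complex affine functions $\ell(z)=\beta z+\gamma$ with the norm $\max_j|\ell(a_j)|$. By the Hahn–Banach theorem, $t_K(\zeta)$ is the norm of the functional $\ell\mapsto\ell(\zeta)$. The nonconstant functions are dense in the unit ball. Up to a unimodular factor, they are the functions $(z-m)/R$ with $K\subset\overline B(m,R)$.

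(b) Convexity and the Lipschitz bound follow from (a), since $R\ge h_K/2$. Barycentric coordinates give $t_K=1$ on $K$. Now let $d=\operatorname{dist}(\zeta,K)>0$. After a rigid motion, $\zeta=0$ and the nearest point of $K$ is $id$. Then $K\subset\{\operatorname{Im}z\ge d\}\cap\overline B(id,h_K)$. For $M>0$, the triangle therefore lies in the disc with center $i(d+M)$ and radius $(h_K^2+M^2)^{1/2}$. Take $M=h_K^2/d$ and apply (a).

(c) Let $H=\{\operatorname{Im}z>0\}$ and $\tau=\min_{\partial H}t_K>1$. The closed hyperbolic discs are the Euclidean discs $\overline B(m,R)\subset H$, and their hyperbolic radius $r$ satisfies $\coth r=\operatorname{Im}m/R$. So (a) gives $\tau\ge\coth r_H(K)$.

Conversely, $\tau$ is the minimum of $\sum|\lambda_j|$ under the real-linear constraints $\sum\lambda_j=1$ and $\operatorname{Im}\sum\lambda_ja_j=0$. By duality,
$$\tau=\max\{\operatorname{Re}\gamma\ :\ \gamma\in\mathbb C,\ \beta\in\mathbb R,\ |\gamma+i\beta a_j|\le1\text{ for }j=1,2,3\}.$$
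Since $\tau>1$, a maximizer has $\beta\ne0$. The disc with $m=i\gamma/\beta$ and $R=1/|\beta|$ contains $K$ and satisfies $|\operatorname{Im}m|/R=\tau>1$. It thus lies in $H$, and $\coth r_H(K)\ge\tau$. □

### 3.2 The exact rate

For $x\in\mathbb C^2$, let $z=x_1+ix_2$ and $w=x_1-ix_2$. The real plane is $\{w=\bar z\}$, and (1.2) becomes
$$Y_{zw}=AY_z+BY_w+QY+F\tag{3.2}$$
with entire $A,B,Q$ and $F=-f/(4D)$. For $G\subset\mathbb C$, write $G^*=\{\bar\zeta:\zeta\in G\}$. We extend the barycentric coordinates $\lambda_j$ of $K$ to complex affine functions on $\mathbb C^2$ and introduce the convex open sets
$$E_t(K)=\Big\{x\in\mathbb C^2:\sum_j|\lambda_j(x)|<t\Big\},\qquad t>1 .$$

We use three known results.

**(S)** A function $g\in C(K)$ extends holomorphically to $E_t(K)$ if and only if
$$\limsup_{n\to\infty}\operatorname{dist}_{L_\infty(K)}(g,\mathcal P_n)^{1/n}\le1/\rho(t).$$
This is Siciak's Bernstein–Walsh theorem [13], combined with Baran's formula $\log\rho(\sum|\lambda_j|)$ for the extremal function of a simplex [1].

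**(V)** Every solution of (1.2) on a convex open set $G\subset\mathbb C$ extends holomorphically to $G\times G^*$ [14].

**(BS)** Let $Z_1\subset Z_2$ be convex open subsets of $\mathbb C^2$. Suppose that every characteristic real hyperplane meeting $Z_2$ also meets $Z_1$. Then every holomorphic solution of (3.2) on $Z_1$ extends to $Z_2$ [4]. For (3.2), the characteristic hyperplanes are $\{\operatorname{Re}(\beta z)=b\}$ and $\{\operatorname{Re}(\beta w)=b\}$, with $\beta\in\mathbb C\setminus\{0\}$ and $b\in\mathbb R$.

In (S), the norm may be replaced by that of $H^1(K)$ or $W^{1,\infty}(K)$. Indeed, on $\mathcal P_n$ these norms are equivalent up to a fixed power of $n$. Summing the differences of successive best approximations therefore transfers a geometric rate from one norm to the others.

**Theorem 3.2.** *Let $y$ solve (1.2) in a neighborhood of $K$. Let $T\in(1,\infty]$ be the supremum of all $t$ such that $y|_K$ has a real analytic extension to $G_t(K)$. Then*
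$$\limsup_{n\to\infty}\operatorname{dist}_{H^1(K)}(y,\mathcal P_n)^{1/n}=\frac1{\rho(T)}.$$

*Proof.* We have $z=\sum\lambda_ja_j$ and $\bar w=\sum\bar\lambda_ja_j$. By (3.1), the projections of $E_t$ onto the $z$-axis and the $w$-axis are exactly $G_t$ and $G_t^*$. Hence $E_t\subset G_t\times G_t^*$, and these two sets meet the same characteristic hyperplanes.

Suppose that $y|_K$ extends analytically to $G_t$. The extension solves (1.2) by the identity theorem. By (V), it is holomorphic on $E_t$.

Conversely, a holomorphic extension to $E_t$ solves (3.2), because it does so on the interior of $K$. By (BS), it extends to $G_t\times G_t^*$. Setting $w=\bar z$ gives a real analytic extension to $G_t$.

The two extension properties are thus equivalent, and (S) completes the proof. □

Note that $\rho(\coth r)=\coth(r/2)$. For solutions in a half-plane $H$, the asymptotic error reduction per degree is therefore at most $\tanh(r_H(K)/2)$.

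**Remark 3.3.** Harmonic polynomials alone do not give this rate, even for the Laplacian. Let $K$ be a right triangle and $y=\log|z-\zeta|$ with $\zeta\to\infty$. By Lemma 3.1, $\rho(T)$ is asymptotic to $4|\zeta|/h_K$. The corresponding classical factor for harmonic polynomials is asymptotic to $|\zeta|/\operatorname{cap}K$, and the logarithmic capacity satisfies $\operatorname{cap}K>h_K/4$.

## 4 Discretization, error estimates

### 4.1 Boundary concentrated finite elements

Repeated refinement at the boundary leaves the interior elements unchanged and produces an infinite limit mesh. We describe the meshes through this limit.

**Assumption 4.1** (geometric meshes). *Let $\mathcal W$ be a locally finite, conforming, shape-regular triangulation of the open set $\Omega$ with*
$$c_1\operatorname{dist}(K,\Gamma)\le h_K\le c_2\operatorname{dist}(K,\Gamma)\qquad\forall K\in\mathcal W.$$
*For $h=2^{-L}$, $L\in\mathbb N$, let $\mathcal T_h$ be conforming, uniformly shape-regular triangulations of $\overline\Omega$ that resolve $\Gamma_1$. Every $K\in\mathcal T_h$ satisfies $h_K\ge c_1h$. Every $K\in\mathcal T_h\setminus\mathcal W$ satisfies $h_K+\operatorname{dist}(K,\Gamma)\le c_2h$.*

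In particular, each $K\in\mathcal W$ belongs to $\mathcal T_h$ for all small $h$. The definition of the slope in [3] contains unspecified multiplicative constants, so we fix a normalization.

**Definition 4.2** (linear degree vector). *The degrees $p_K\ge1$ have slope $\sigma>0$ if*
$$|p_K-\sigma\log_2(h_K/h)|\le c_3\qquad\text{for all }h\text{ and all }K\in\mathcal T_h.$$
*The finite element space is $V_h=\{v\in V:v|_K\in\mathcal P_{p_K}\ \forall K\in\mathcal T_h\}$.*

We work with such meshes and degrees from now on. Then $N=\dim V_h\sim h^{-1}$ by [12, Proposition 2.7], and the degrees of neighboring elements differ by a bounded amount. Define
$$t_*=\inf_{K\in\mathcal W}\min_{\zeta\in\Gamma}t_K(\zeta),\qquad\rho_*=\rho(t_*),\qquad\kappa=\sigma\log_2\rho_*.\tag{4.1}$$
Lemma 3.1(b) gives $t_*>1$. For $K\in\mathcal W$, the convex set $G_{t_*}(K)$ contains $K$ and misses $\Gamma$, so it lies in $\Omega$.

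If $\Omega$ is convex, let $H_1,\dots,H_k$ be the half-planes determined by its sides. By convexity of $t_K$, its minima over $\Gamma$, over $\mathbb C\setminus\Omega$ and over $\bigcup_i\partial H_i$ coincide. Lemma 3.1(c) then yields
$$\rho_*=\coth(r/2),\qquad r=\sup_{K\in\mathcal W}\max_i r_{H_i}(K).\tag{4.2}$$

**Definition 4.3.** *A point $\zeta\in\Gamma$ is visible from $K$ if $[x,\zeta)\subset\Omega$ for some $x\in K$. A set $Z\subset\Gamma$ is critical if*
$$\inf\{t_K(\zeta):K\in\mathcal W,\ \zeta\in Z\text{ visible from }K\}=t_*.$$

Visibility is automatic for convex $\Omega$. The whole boundary is always critical. Indeed, if $\zeta$ minimizes $t_K$ on $\Gamma$ and $x\in K$, then $t_K<t_K(\zeta)$ on $[x,\zeta)$, so this segment misses $\Gamma$.

The next theorem gives the approximation estimate of [12] with an explicit condition on the slope. Let $M_f$ be the supremum of $|F|$ on a fixed open ball containing $\overline\Omega\times\overline\Omega{}^*$. Thus $M_f=0$ if $f=0$.

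**Theorem 4.4.** *Let $0<s<\min\{\kappa,3/2\}$, and let $y\in V\cap H^{1+s}(\Omega)$ solve (1.2). Then*
$$\inf_{v_h\in V_h}\|y-v_h\|_{H^1(\Omega)}\le Ch^s\big(\|y\|_{H^{1+s}(\Omega)}+M_f\big),$$
*where $C$ is independent of $h$ and $y$.*

*Proof.* Put $\mathcal N=\|y\|_{H^{1+s}(\Omega)}+M_f$ and $d(x)=\operatorname{dist}(x,\Gamma)$. Since $s<\kappa$, we can fix $1<t<t'<t_*$ and $\varrho<\rho(t)$ with $\sigma\log_2\varrho>s$. Definition 4.2 then implies
$$p_K^4\,\varrho^{-p_K}\lesssim(h/h_K)^s.\tag{4.3}$$

*Step 1: real estimates.* We first show
$$\big\|d^{1-s}\big(|y|+|\nabla y|+|\nabla^2y|\big)\big\|_{L_2(\Omega)}\lesssim\mathcal N.\tag{4.4}$$
For $1\le s<3/2$, this follows from Hardy's inequality in $H^{s-1}(\Omega)$ [9, Section 1.4.4]. For $s<1$, cover $\Omega$ by discs $B$ of radius $R\sim d$ whose doubles lie in $\Omega$ and have bounded overlap. Subtract an affine function from $y$, and use interior regularity and the fractional Poincaré inequality. This gives
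$$\|\nabla^2y\|_{L_2(B)}\lesssim R^{s-1}|\nabla y|_{H^s(2B)}+\|\Delta y\|_{L_2(2B)}.$$
Since $\|\Delta y\|_{L_2(\Omega)}\lesssim\mathcal N$, summation proves (4.4).

For $K\in\mathcal W$, write $G=G_t(K)$, $G'=G_{t'}(K)$ and $M_K=\|y\|_{C^2(\overline G)}+M_f$. By Lemma 3.1(b),
$$\operatorname{diam}G'\lesssim h_K,\qquad\operatorname{dist}(G,\partial G')\ge\tfrac12(t'-t)h_K,\qquad\operatorname{dist}(G',\Gamma)\ge\tfrac12(t_*-t')h_K.$$
Hence $d\sim h_K$ on $G'$, and the sets $G'$ have bounded overlap.

The derivatives of $y$ of order at most two solve a system with principal part $\Delta$ and smooth coefficients. The local maximum estimate gives $M_K\lesssim h_K^{-1}\|y\|_{H^2(G')}+M_f$. Moreover, $\sum_{K\in\mathcal W}h_K^{4-2s}\lesssim\int_\Omega d^{2-2s}\,dx<\infty$. Together with (4.4), this yields
$$\sum_{K\in\mathcal W}h_K^{4-2s}M_K^2\lesssim\mathcal N^2.\tag{4.5}$$

*Step 2: a uniform complex estimate.* By (V), $y$ extends to a holomorphic function $Y$ on $G'\times G'^*$. Let $\ell$ be the first-order Taylor polynomial of $y$ at the vertex $a_1$. Then $U=Y-\ell$ solves (3.2) with a source term bounded by $CM_K$ on $\overline G\times\overline G{}^*$. Define
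$$\mu(\xi)=\max\big\{|U|+|U_z|+|U_w|\ :\ (z,w)\in\overline G\times\overline G{}^*,\ |w-\bar z|\le\xi\big\}.$$
Taylor's theorem gives $\mu(0)\lesssim h_KM_K$.

Integrate $U_w$ and $U_{zw}$ along the segment from $(z,\bar z)$ to $(z,w)$. Integrate $U_{zw}$ along the segment from $(\bar w,w)$ to $(z,w)$. By convexity, both segments stay in $\overline G\times\overline G{}^*$. On each of them, $|w-\bar z|$ equals the arc length. Using (3.2), we obtain
$$\mu(\xi)\le2\mu(0)+C\int_0^\xi\big(\mu(\eta)+M_K\big)\,d\eta.$$
Since $|w-\bar z|\lesssim h_K$, Gronwall's lemma gives $\mu\lesssim h_KM_K$. As $U(a_1,\bar a_1)=0$ and $E_t(K)\subset G\times G^*$, it follows that
$$\sup_{E_t(K)}|U|\lesssim h_K^2M_K.\tag{4.6}$$

*Step 3: local polynomials.* On the reference triangle $\hat K$, (S) and the uniform boundedness principle give
$$\operatorname{dist}_{W^{1,\infty}(\hat K)}(g,\mathcal P_n)\le C\varrho^{-n}\sup_{E_t(\hat K)}|g|$$
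for all bounded holomorphic $g$ and all $n$. The sets $E_t$ transform with the affine element maps. Hence (4.6) provides, for $K\in\mathcal T_h\cap\mathcal W$, a real polynomial $P_K\in\mathcal P_{p_K}$ with
$$\varepsilon_K:=\|y-P_K\|_{L_\infty(K)}+\|y-P_K\|_{H^1(K)}\lesssim\varrho^{-p_K}h_K^2M_K.$$
After adding an affine function, we may assume that $P_K=y$ at the vertices. The bound is preserved.

For $K\in\mathcal T_h\setminus\mathcal W$, the degree $p_K$ is bounded. Here let $P_K$ be the affine nodal interpolant, and define $\varepsilon_K$ in the same way. If $s\le1$, then $\varepsilon_K\lesssim h^s|y|_{H^{1+s}(K)}$. If $s>1$, then $d\lesssim h$ on $K$ gives
$$\varepsilon_K\lesssim h\|\nabla^2y\|_{L_2(K)}\lesssim h^s\|d^{1-s}\nabla^2y\|_{L_2(K)}.$$
Combining these bounds with (4.3)–(4.5), we arrive at
$$\sum_{K\in\mathcal T_h}p_K^8\,\varepsilon_K^2\lesssim h^{2s}\mathcal N^2.\tag{4.7}$$

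*Step 4: removal of the jumps.* Let $e=K\cap K'$ be an interior edge with $p_K\ge p_{K'}$. Let $\lambda_1,\lambda_2$ be the barycentric coordinates of $K$ belonging to its endpoints. The jump $P_{K'}-P_K$ vanishes at these endpoints. On $e$ it therefore equals $\lambda_1(1-\lambda_1)g(\lambda_1)$, with a polynomial $g$ of degree at most $p_K-2$. Markov's inequality gives $\|g\|_{L_\infty(0,1)}\lesssim p_K^2(\varepsilon_K+\varepsilon_{K'})$.

Add $\lambda_1\lambda_2\,g(\lambda_1)\in\mathcal P_{p_K}$ to $P_K$. This removes the jump on $e$ and changes nothing on the other edges. By Markov's inequality again, the correction has $H^1(K)$-norm at most $Cp_K^4(\varepsilon_K+\varepsilon_{K'})$.

Doing this for all interior edges gives a continuous function $v_h$. On $\Gamma$ it is the piecewise linear interpolant of $y$, so $v_h\in V_h$. Neighboring degrees are comparable, and the claim follows from (4.7). □

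### 4.2 Error estimates for the optimal control problem

As in [3], the discrete problem replaces the state equation by its Galerkin approximation in $V_h$ and keeps the set of admissible controls. Its solution is $(y_h^*,u_h^*)$, and $e_h$ is defined by (1.4).

Let $R_h$ be the $a$-orthogonal projection onto $V_h$. By [3, Theorem 3.9], whose proof applies equally when $\Gamma_1=\emptyset$,
$$\alpha\|u^*-u_h^*\|^2+\|y^*-y_h^*\|^2\le\alpha^{-1}\|p^*-R_hp^*\|^2+\|y^*-R_hy^*\|^2.\tag{4.8}$$
For a sequence $b_h\ge0$, define $\operatorname{ord}b_h=\sup\{s:b_h=\mathcal O(h^s)\}$. Since $N\sim h^{-1}$, this is also the order with respect to $N^{-1}$. Our main result is the following.

**Theorem 4.5.** *Let Assumptions 2.1, 2.2 and 4.1 hold, let the degrees have slope $\sigma$, and let $\kappa$ be given by (4.1). Let $\delta\in[1/2,3/2]$ be such that $y^*,p^*\in H^{1+s}(\Omega)$ for all $s<\delta$. By (2.1), the choice $\delta=1/2$ is always possible.*

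*(a) We have*
$$\operatorname{ord}\|y^*-y_h^*\|_{H^1(\Omega)}\ge\min\{\kappa,\delta\},\qquad\operatorname{ord}e_h\ge\min\{\kappa,\delta\}+\min\{\kappa,\tfrac12\}.$$

*(b) If the singular set $\Sigma$ is critical, then $\operatorname{ord}\|y^*-y_h^*\|_{H^1(\Omega)}\le\kappa$. If in addition $f=0$, then $\operatorname{ord}e_h\le2\kappa$.*

*In particular, $\operatorname{ord}e_h=2\kappa$ whenever $\kappa\le1/2$, $f=0$ and $\Sigma$ is critical.*

*Proof.* (a) We use the Aubin–Nitsche argument. Fix $0<s<\min\{\kappa,\delta\}$ and $0<s'<\min\{\kappa,1/2\}$. Let $v$ be $y^*$ or $p^*$, and put $\eta=v-R_hv$. Theorem 4.4, with zero source in the case of $p^*$, gives $\|\eta\|_{H^1(\Omega)}\lesssim h^s$.

Let $\phi\in V$ solve the homogeneous equation with Neumann data $\eta|_{\Gamma_2}$. By (2.1) and Theorem 4.4 with zero source, $\|\phi-R_h\phi\|_{H^1(\Omega)}\lesssim h^{s'}\|\eta\|$. Therefore
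$$\|\eta\|^2=a(\eta,\phi-R_h\phi)\lesssim h^{s+s'}\|\eta\|,$$
and (4.8) gives $e_h\lesssim h^{s+s'}$. Stability of the discrete state equation gives
$$\|R_hy^*-y_h^*\|_{H^1(\Omega)}\lesssim\|u^*-u_h^*\|.\tag{4.9}$$
Hence also $\|y^*-y_h^*\|_{H^1(\Omega)}\lesssim h^s$.

(b) Put $b_h=\inf_{v_h\in V_h}\|y^*-v_h\|_{H^1(\Omega)}$. Fix $K\in\mathcal W$ and a point $\zeta\in\Sigma$ visible from $K$. Let $T$ be the number from Theorem 3.2 for $y^*$ and $K$.

We claim that $T\le t_K(\zeta)$. Otherwise, $y^*|_K$ extends analytically to a set $G_t(K)$ containing $\zeta$. The extension agrees with $y^*$ on the component of $G_t(K)\cap\Omega$ that contains $K$. By visibility and convexity, this component contains a segment $[x,\zeta)$. It therefore contains the connected set $\Omega\cap B$ for a small disc $B$ centered at $\zeta$. Then $\zeta$ is regular, a contradiction.

Now suppose that $b_h=\mathcal O(h^s)$ with $s>0$. For large $L$, we have $K\in\mathcal T_h$ and $p_K\le\sigma L+C_0$. Given a large $n$, choose $L=\lfloor(n-C_0)/\sigma\rfloor$. Then
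$$\operatorname{dist}_{H^1(K)}(y^*,\mathcal P_n)\le b_h\le C\,2^{-sn/\sigma}.$$
Theorem 3.2 implies $s\le\sigma\log_2\rho(T)\le\sigma\log_2\rho(t_K(\zeta))$. Taking the infimum over $K$ and $\zeta$ gives
$$\operatorname{ord}b_h\le\kappa,\tag{4.10}$$
which proves the first claim.

Finally, let $f=0$ and $\eta=y^*-R_hy^*$. Galerkin orthogonality, the state equation and (4.9) give
$$b_h^2\lesssim a(\eta,\eta)=a(y^*,\eta)=\langle u^*,\eta\rangle_{L_2(\Gamma_2)}\le\|u^*\|\big(\|y^*-y_h^*\|+\|y_h^*-R_hy^*\|\big)\lesssim e_h.$$
With (4.10), we obtain $\operatorname{ord}e_h\le2\kappa$. □

**Corollary 4.6** (critical slope). *In the setting of Theorem 4.5, let $\overline{\Gamma_2}$ be critical, as is the case for $\Gamma_2=\Gamma$. Put*
$$\sigma_*=\frac1{2\log_2\rho_*}.$$
*For $0<\theta\le1$, the inequality $\operatorname{ord}e_h\ge\theta$ holds for all admissible $f,y_d,u_a,u_b$ if and only if $\sigma\ge\theta\sigma_*$. For convex $\Omega$, the number $\rho_*$ is given by (4.2).*

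*Proof.* We have $2\kappa=\sigma/\sigma_*$. Sufficiency is Theorem 4.5(a) with $\delta=1/2$. For necessity, apply Theorem 4.5(b) to the data of Lemma 2.4(b). □

**Remark 4.7.** The threshold does not depend on $D$, $c$ or $\alpha$. The proof of Theorem 4.5(b) uses the degrees only through the bound $p_K\le\sigma L+C_0$. Its conclusion therefore also holds if this maximal degree is used on every element.

**Remark 4.8.** If $f$ is only required to be analytic on $\overline\Omega$, no slope gives a positive $H^1$-order uniformly over the data. Let $\Gamma_2=\Gamma$ and $x_0\in K\in\mathcal W$. Define $f$ and $u$ from
$$y=(|x-x_0|^2+\varepsilon^2)^{-1}.$$
For any $t>1$, the pole $x_0+(i\varepsilon,0)$ lies in $E_t(K)$ once $\varepsilon$ is small. By (S) and the argument for (4.10), the best approximation error has order at most $\sigma\log_2\rho(t)$. This is arbitrarily small.

## 5 An example

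Let $\Omega=(-1,1)^2$, and let $\Gamma_2$ be a nonempty union of its four sides. For $j\ge0$, put $Q_j=[-1+2^{-j},1-2^{-j}]^2$. The layer between $Q_j$ and $Q_{j+1}$ consists of four corner squares of side $2^{-j-1}$ and, for $j\ge1$, of rectangles of size $2^{-j}\times2^{-j-1}$.

We cut each corner square along a diagonal. We cut each rectangle into three triangles by joining the midpoint of its outer long side to its two inner corners. This defines a mesh $\mathcal W$ of right isosceles triangles.

The mesh $\mathcal T_h$ consists of the layers $j<L$ and a boundary strip of halved squares of side $h$. We use degree $1+\lfloor\sigma(L-j)\rfloor$ in layer $j$ and degree one in the strip.

**Theorem 5.1.** *For this mesh, $\rho_*=2+\sqrt3$, and $\{\zeta\}$ is critical for almost every $\zeta\in\Gamma$. Consequently,*
$$\sigma_*=\frac{\log2}{2\log(2+\sqrt3)}=0.2631\ldots$$
*If $f=0$, $\sigma\le\sigma_*$, and $u^*$ has a switching point outside a fixed null set, then $\operatorname{ord}e_h=\sigma/\sigma_*$.*

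*Proof.* Apply Lemma 3.1(a) to the disc that has the hypotenuse as a diameter. We measure lengths in units of the layer width. For the middle triangle of a rectangle, the disc has radius $1$, and its center has distance $2$ from $\Gamma$. For every other triangle, these numbers are $1/\sqrt2$ and $3/2$. Hence $t_*\ge\min\{2,3/\sqrt2\}=2$.

After a similarity, a middle triangle $K$ has vertices $-1,1,-i$, and the boundary point below it is $-2i$. The choice $\lambda=(i/2,-i/2,1)$ in (3.1) gives $t_K(-2i)\le2$. Thus $t_*=2$ and $\rho_*=2+\sqrt3$.

Let $\zeta=(x,-1)$ with $|x|<1$. For large $j$, a rectangle of layer $j$ lies above $\zeta$. For its middle triangle $K$, the Lipschitz bound of Lemma 3.1(b) gives
$$t_K(\zeta)\le2+2\,\big|\operatorname{frac}(2^jx)-\tfrac12\big|.$$
For almost every $x$, the fractional parts of $2^jx$ are dense in $[0,1]$, and then $\{\zeta\}$ is critical. The other sides are treated in the same way. The remaining claims follow from Lemma 2.4(a), Theorem 4.5 and Corollary 4.6. □

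For problems with $f=0$ and such a switching point, slope $1/4$ gives the order $\frac12\log_2(2+\sqrt3)=0.9499\ldots$, however smooth the target and the bounds are. Slope $1/3$ gives order at least one for all admissible data.

Slope one gives $\kappa=1.8999\ldots>3/2$. Consider the problem of [3, Section 5.2] on the unit square, with our mesh rescaled. There $\Gamma_2=\Gamma$, $D=c=1$, $f=0$, the bounds are constant, and $y_d=\sqrt{x_1+x_2}$. By (2.1) and (2.2), the Neumann data of $y^*$ and $p^*$ lie in $H^{1-\varepsilon}$ on each side. Neumann regularity on the square [6] then allows $\delta=3/2$, and Theorem 4.5(a) yields $\operatorname{ord}e_h\ge2$. This is consistent with the rate $N^{-2}$ observed in [3].

## 6 Conclusions and Generalizations

Under our assumptions, the slope needed for the convergence order one is determined by the mesh alone. It can be computed from discs containing the elements, and for convex domains from their hyperbolic radii. On the mesh of Section 5 it is about a quarter of the slope used in [3].

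Three questions remain open.

- For $\kappa>1/2$, the bounds on $\operatorname{ord}e_h$ in Theorem 4.5 do not coincide. For example, let $\delta=3/2$, $f=0$ and $\Sigma$ be critical. Then order two is guaranteed for $\kappa\ge3/2$ and excluded for $\kappa<1$, but we have not decided the range in between.
- At $\sigma=\sigma_*$ we prove $e_h=\mathcal O(N^{-1+\varepsilon})$ for every $\varepsilon>0$. To decide whether $\varepsilon$ can be dropped, one would need the algebraic factors accompanying the rate in Theorem 3.2.
- The results (S) and (BS) have counterparts in every dimension, which suggests a similar threshold for tetrahedral meshes. Step 2 in the proof of Theorem 4.4 is two-dimensional and would have to be replaced.
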